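# Minimax Estimation of a Boundary under Unknown Symmetric Error over Laguerre Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An i.i.d. sample of $Y=\tau+Z+\varepsilon$ is available, where $Z\ge 0$ and $\varepsilon$ is an independent symmetric error with unknown law. Florens, Simar and Van Keilegom (2020) placed the density of $Z$ in an identifiable parametric family and proved that their estimator of $\tau$ is asymptotically normal around a regularized value. We give an estimator without tuning parameters that is asymptotically normal around $\tau$ itself, at every member of their Laguerre family, for unknown order and for every symmetric error. We then drop the parametric assumption. Let the density of $Z$ be bounded away from zero at the origin, with Laguerre coefficients decaying like $\exp(-ak^r)$. Let the characteristic function of $\varepsilon$ be bounded below by $\exp(-b|t|^\beta)$ up to a polynomial factor, with $0<\beta\le2$. The minimax rate is then $n^{-1/2+o(1)}$ if and only if $r>\beta/(\beta+1)$. In that case we find the logarithm of the excess factor with its exact constant. The same estimator attains it, and ignorance of the error law multiplies it by $2^{\beta/(\beta+1)}$. For the remaining $r$ we find the order of the logarithm of the rate.

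**Key Words:** Adaptive estimation; deconvolution; Laguerre sieve; minimax rate; phase function; stochastic frontier.

## 1 Introduction

This paper studies how accurately the lower endpoint $\tau$ of $X=\tau+Z$ can be recovered from observations of $Y=X+\varepsilon$, when the error is symmetric and its law is unknown. In stochastic frontier analysis, $\tau$ is the minimal cost and $Z\geq0$ is the inefficiency.

Nonparametric results with rates have relied on more information about the error. Hall and Simar (2002) work with small noise. For normal errors, logarithmic rates were obtained by Goldenshluger and Tsybakov (2004) when the variance is known, and by Kneip et al. (2015) when it is not. Neumann (1997) and Goldenshluger et al. (2006) locate a jump under a known kernel whose Fourier transform decays polynomially. The latter paper reaches a nearly parametric rate for a step plus an analytic function, a class that contains no density vanishing on a half-line.

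Symmetry alone was exploited by Delaigle and Hall (2016) for density estimation, and by Florens, Simar and Van Keilegom (2020), hereafter FSV, for the boundary. FSV assume analytic characteristic functions and a parametric family for $Z$ that is identified by its odd cumulants. Their Theorem 3.3 gives asymptotic normality around a value $\tau_\alpha$ that depends on a fixed penalty $\alpha$. For $\tau$ itself, their Theorem 3.4 gives consistency along a subsequence, without a rate. They recommend a Laguerre family and leave the theory for growing order open.

We develop that theory for the boundary and obtain three results.

1. In the Laguerre family of FSV, with unknown order, our estimator is $\sqrt n$-asymptotically normal around $\tau$ for every symmetric error. No moment or identification condition is needed (Theorem 3.1).
2. Suppose the density of $Z$ is positive at zero and its Laguerre coefficients decay geometrically. The same estimator then has rate $n^{-1/2+o(1)}$ for every error allowed by FSV (Corollary 3.1).
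3. For densities positive at zero with coefficient decay $\exp(-ak^r)$, and supersmooth errors of order $\beta\le 2$, the minimax rate has a phase transition at $r=\beta/(\beta+1)$. Above the transition we find the exact second-order constant for both unknown and known error laws, and the two differ (Theorems 4.1 and 4.2).

Several tools are borrowed. Contrasts based on the imaginary part of a characteristic function were used by Butucea and Vandekerkhove (2014). Laguerre bases are standard in deconvolution on a known half-line; see Mabon (2017). We treat the estimation of $\tau$ as extrapolation of the phase to infinite frequency. Our analysis is therefore related to the work on stable extrapolation by Demanet and Townsend (2019) and by Batenkov et al. (2019), who also use polynomials with exponential weights. The lower bounds use a theorem of Mhaskar and Saff (1984) and a construction of Ingham (1934).

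Section 2 concerns identification, and Section 3 presents the estimator and its properties. Section 4 gives the minimax rates and Section 5 concludes. The main proofs are in Appendix A, and facts about Laguerre functions are in Appendix B.

## 2 Identifiability of the model

Throughout,
$$Y=\tau+Z+\varepsilon,\tag{2.1}$$
where $\tau\in\mathbb R$, $Z$ has a density $g$ on $[0,\infty)$, and $\varepsilon$ is independent of $Z$ and symmetric around zero. The error need not have a density or any moment. Characteristic functions are denoted by $\psi$.

Let $\ell_k(z)=L_k(2z)e^{-z}$ for $z\ge0$, where $L_k$ is the $k$-th Laguerre polynomial. The functions $\sqrt2\,\ell_k$ form an orthonormal basis of $L^2(\mathbb R^+)$. They satisfy $|\ell_k|\le \ell_k(0)=1$ and
$$\int_0^\infty \ell_k(z)e^{itz}dz=\frac{w^k}{1-it},\qquad w=w(t)=\frac{t-i}{t+i}.$$
The point $w(t)$ lies on the unit circle, with $w(0)=-1$ and $w(\pm\infty)=1$.

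All series below have real coefficients. For $P(w)=\sum_{k\in\mathbb Z}p_kw^k$ put
$$\|P\|_1=\sum|p_k|,\qquad \|P\|_{a,r}=\sum|p_k|e^{a|k|^r},\qquad \|P\|_\infty=\max_{|w|=1}|P(w)|.$$
We identify $g=\sum_{k\ge0}c_k\ell_k$ with $G(w)=\sum c_kw^k$, and assume $\|G\|_1<\infty$. Then $G(1)=g(0)$, $G(-1)=1$ and
$$(1-it)\psi_Y(t)=e^{i\tau t}G(w)\psi_\varepsilon(t).\tag{2.2}$$

Identification of $g$ can fail within the family of FSV, whose members are $e^{-z}$ times the square of a polynomial. Their family of order two contains
$$g_1(z)=z^4e^{-z}/24\quad\text{and}\quad g_2(z)=z^2(z-3)^2e^{-z}/6,$$
with characteristic functions $(1-it)^{-5}$ and $(1-3t^2)(1-it)^{-5}$. These densities have the same odd cumulants. Let $h_2$ be the $N(0,3)$ density and let $h_1(x)=x^2h_2(x)/3$, which has characteristic function $(1-3t^2)e^{-3t^2/2}$. Then $g_1*h_1=g_2*h_2$, although the error variances are $9$ and $3$. Conditions (A1) and (C1) of FSV therefore fail on any parameter set containing both $g_1$ and $g_2$.

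The boundary, however, can be identified without identifying $g$.

**Lemma 2.1** *Suppose that $(\tau_j,g_j,\varepsilon_j)$, $j=1,2$, give the same law of $Y$, with $\|G_j\|_1<\infty$ and $g_j(0)>0$. If $\psi_{\varepsilon_1}$ vanishes on no interval, or if both coefficient sequences decay geometrically, then $\tau_1=\tau_2$.*

**Proof.** By (2.2), $\psi_{\varepsilon_1}(t)\,\Im\{e^{i(\tau_1-\tau_2)t}G_1(w)G_2(1/w)\}=0$. The second factor vanishes identically, by continuity in the first case and by analytic continuation from a neighborhood of $t=0$ in the second. Hence $g_1(0)g_2(0)\sin((\tau_1-\tau_2)t)\to0$ as $t\to\infty$. □

## 3 Estimation of the boundary

### 3.1 Methodology

Let $\hat\psi(t)=n^{-1}\sum_{j=1}^ne^{itY_j}$, where $Y_1,\dots,Y_n$ are i.i.d. copies of $Y$. For functions of $t$ we use the Hilbert norm $\|f\|^2=\int|f(t)|^2(1+t^2)^{-3}dt$. Given a candidate boundary $u$ and a series $Q$, define
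$$A_\psi(u,Q)(t)=\Im\{(1-it)\psi(t)e^{-iut}Q(1/w)\}.$$
By (2.2),
$$A_{\psi_Y}(u,Q)=\psi_\varepsilon\,\Im\{e^{i(\tau-u)t}G(w)Q(1/w)\}.\tag{3.1}$$
This vanishes when $u=\tau$ and $Q$ is proportional to $G$, whatever the error law.

Let $\mathcal Q_m$ be the set of polynomials $Q=\sum_{k=0}^mq_kw^k$ with $Q(1)=1$. The estimator $(\hat\tau,\hat m,\hat Q)$ is any measurable choice that minimizes, to within $1/n$,
$$J_n(u,m,Q)=n\|A_{\hat\psi}(u,Q)\|^2+\sum_{k=0}^mq_k^2+m\log n\tag{3.2}$$
over $u\in\mathbb R$, $m\ge0$ and $Q\in\mathcal Q_m$.

For fixed $(u,m)$ this is a ridge regression with one linear constraint. It involves neither a frequency cut-off nor a division by $\hat\psi$. The polynomial $\hat Q$ only describes the phase and need not correspond to a density.

### 3.2 Asymptotic properties

We begin with finite expansions. A squared polynomial vanishes at zero to even order, so the first theorem covers the whole Laguerre family of FSV, including $g_1$ and $g_2$ above.

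**Theorem 3.1** *Let $g(z)=p(z)e^{-z}$, where $p$ is a polynomial whose order of vanishing at $0$ is even, possibly zero. For every symmetric error,*
$$n^{1/2}(\hat\tau-\tau)\xrightarrow{d}N(0,v),$$
*where $v=\mathrm{Var}\,\xi(Y)\in(0,\infty)$ and $\xi$ is the bounded function in (A.5).*

For infinite expansions the error enters through a single quantity. Let $\mu_T$ be the arcsine law, with density $\pi^{-1}(T^2-t^2)^{-1/2}$ on $(-T,T)$. Put
$$\Lambda(T)=-\int\log|\psi_\varepsilon|\,d\mu_T,\qquad S(m,T)=(m+1)\Big(T+\frac1T\Big)^{3/2}\exp\Big\{\frac{2m}T+\Lambda(T)\Big\}.$$
Note that $\Lambda(T)$ can be finite when $\psi_\varepsilon$ has zeros.

**Theorem 3.2** *For each $M>1$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $\|G\|_1\le M$ and $g(0)\ge1/M$, and let $\varepsilon$ be symmetric. If $m\geq 0$ and $T>0$ satisfy $\sum_{k>m}|c_k|\le Mn^{-1/2}$ and $S(m,T)\le n^{1/60}$, then*
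$$P\big(|\hat\tau-\tau|>C\,S(m,T)\,n^{-1/2}\log n\big)\le\pi(\log n)^{-1/2}.$$

For $a,r>0$ and $M>1$, let $\mathcal G(a,r,M)$ be the class of densities with $\|G\|_{a,r}\le M$ and $g(0)\ge1/M$. On this class the tail condition holds with
$$m_n=\big\lceil(\log n/(2a))^{1/r}\big\rceil .$$

**Corollary 3.1** *Let $g\in\mathcal G(a,r,M)$ and let $\varepsilon$ be symmetric.*

*(i) If $r>1$, then $\hat\tau-\tau=O_P(n^{-1/2+\eta})$ for every $\eta>0$.*

*(ii) The same holds for $r=1$ if $\Lambda(T)<\infty$ for all $T$, in particular if $\psi_\varepsilon$ is analytic.*

*(iii) For any $r>0$, if $\Lambda(T)=O(\log T)$ as $T\to\infty$, then $\hat\tau-\tau=O_P(n^{-1/2}(\log n)^C)$ for some $C$. This covers Laplace and uniform errors.*

## 4 Minimax rates over Laguerre classes

### 4.1 Unknown error law

A density with a rational Laplace transform and $g(0)>0$ belongs to some $\mathcal G(a,1,M)$, because $G$ is then analytic near the closed unit disc. So does any mixture of exponential densities with rates in a compact subset of $(0,\infty)$. Half-normal and truncated normal densities belong to some $\mathcal G(a,2/3,M)$; see Appendix B.

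Fix $b>0$, $0<\beta\le2$ and $B\ge4$. Let $\mathcal H$ be the class of symmetric laws with
$$|\psi_\varepsilon(t)|\ge(2+|t|)^{-B}\exp(-b|t|^\beta)\quad\text{for all }t.$$
We measure the minimax risk in probability:
$$\mathcal R_n=\inf\Big\{x>0:\ \inf_{\tilde\tau}\ \sup_{\tau\in\mathbb R,\ g\in\mathcal G(a,r,M),\ \mathrm{law}(\varepsilon)\in\mathcal H}P(|\tilde\tau-\tau|>x)\le\tfrac14\Big\},$$
where $\tilde\tau$ ranges over all estimators. With $I_\beta=\int|t|^\beta d\mu_1$, define
$$K(x)=\min_{T>0}\Big\{\frac xT+bI_\beta T^\beta\Big\}=\Big(1+\frac1\beta\Big)(\beta bI_\beta)^{1/(\beta+1)}x^{\beta/(\beta+1)}.$$

**Theorem 4.1** *Let $a,r,b>0$, $M>1$, $0<\beta\le2$ and $B\ge4$.*

*(i) If $r>\beta/(\beta+1)$, then $K(2m_n)=o(\log n)$ and*
$$\mathcal R_n=n^{-1/2}\exp\{(1+o(1))K(2m_n)\}.$$
*The estimator $\hat\tau$ attains this rate, although it uses none of the six constants.*

*(ii) If $r=\beta/(\beta+1)$, then $n^{-1/2+c}\le\mathcal R_n\le n^{-c}$ for some $c>0$ and all large $n$.*

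*(iii) If $r<\beta/(\beta+1)$, then $\log(1/\mathcal R_n)\asymp(\log n)^{r/\{\beta(1-r)\}}$.*

The upper bounds in (ii) and (iii) use a variant of (3.2) that requires $(a,r,M)$ but nothing about the error.

As an example, take $r=1$, $\beta=2$ and $b=\sigma^2/2$. Then $\mathcal H$ contains, among many other laws, all centered normal laws with variance at most $\sigma^2$, and
$$\mathcal R_n=n^{-1/2}\exp\Big\{\Big(\frac32+o(1)\Big)\Big(\frac{\sigma^2}{2a^2}\Big)^{1/3}(\log n)^{2/3}\Big\}.$$

### 4.2 Known error law

Define the same risk with the error law fixed and known, and let $\mathcal R_n^0$ be its supremum over the laws in $\mathcal H$.

**Theorem 4.2** *Under the assumptions of Theorem 4.1(i), $\mathcal R_n^0=n^{-1/2}\exp\{(1+o(1))K(m_n)\}$. Consequently,*
$$\frac{\log(n^{1/2}\mathcal R_n)}{\log(n^{1/2}\mathcal R_n^0)}\longrightarrow2^{\beta/(\beta+1)}.$$

The factor comes from counting poles. With a known error one extrapolates a polynomial of degree $m$ in $w$, which has $m$ poles at $t=-i$. With an unknown error only an imaginary part is informative, and it has $m$ further poles at $t=i$.

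## 5 Conclusion and further research

For densities that are positive at zero and have rapidly decaying Laguerre coefficients, the boundary can be estimated at almost the parametric rate under unknown symmetric errors in $\mathcal H$. A finite-dimensional model is not needed, and the density of $Z$ does not have to be identified.

For $r\le\beta/(\beta+1)$ we have not determined the constants in the exponents or shown adaptivity. We have also not treated the conditional frontiers or the general parametric families considered by FSV. The finite sample behavior of (3.2) remains to be studied.

## References

[1] Batenkov, D., Demanet, L. and H.N. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 015011.

[2] Butucea, C. and P. Vandekerkhove (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41, 227–239.

[3] Delaigle, A. and P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B*, 78, 231–252.

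[4] Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 297–331.

[5] Florens, J.-P., Simar, L. and I. Van Keilegom (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, 115, 425–441.

[6] Goldenshluger, A. and A. Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68, 39–49.

[7] Goldenshluger, A., Tsybakov, A. and A. Zeevi (2006). Optimal change-point estimation from indirect observations. *Annals of Statistics*, 34, 350–372.

[8] Hall, P. and L. Simar (2002). Estimating a changepoint, boundary or frontier in the presence of observation error. *Journal of the American Statistical Association*, 97, 523–534.

[9] Ingham, A.E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 29–32.

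[10] Kneip, A., Simar, L. and I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.

[11] Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scandinavian Journal of Statistics*, 44, 707–740.

[12] Mhaskar, H.N. and E.B. Saff (1984). Extremal problems for polynomials with exponential weights. *Transactions of the American Mathematical Society*, 285, 203–234.

[13] Neumann, M.H. (1997). Optimal change-point estimation in inverse problems. *Scandinavian Journal of Statistics*, 24, 503–521.

[14] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

## Appendix A: Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line. Put $\Delta_n=\|(1+t^2)(\hat\psi-\psi_Y)\|$. For every law of $Y$ and all $(u,Q)$,
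$$E\Delta_n^2\le\pi/n,\qquad\|A_{\hat\psi}(u,Q)-A_{\psi_Y}(u,Q)\|\le\|Q\|_\infty\Delta_n.\tag{A.1}$$

### A.1 Two stability inequalities

Recall that $\int\log|t-z|\,d\mu_T(t)=\log(T/2)+\omega_T(z)$. Here the Green function $\omega_T\ge0$ is determined by $z=T\cos(\theta+i\omega_T(z))$ with $\theta$ real. Since $|\Re z|\ge T|\cos\theta|$ and $|\Im z|=T|\sin\theta|\sinh\omega_T(z)$,
$$\omega_T(\pm i)\le 1/T,\qquad\omega_{T/2}(x\pm i)\le 3/T\quad(|x|\le T/4).\tag{A.2}$$
Let $F$ be rational with finite poles $z_j$, counted with multiplicity, and let $F(t)\sim\alpha t^k$ at infinity. Factor $F$ and discard the nonnegative Green terms of its zeros. This gives
$$\log|\alpha|+k\log(T/2)\le\int\log|F|\,d\mu_T+\sum_j\omega_T(z_j).\tag{A.3}$$

In the next two lemmas, $T>0$ and $\varphi:\mathbb R\to[-1,1]$ is measurable, with $\Lambda=-\int\log|\varphi|\,d\mu_T<\infty$.

**Lemma A.1** *Let $F$ be rational with at most $p$ finite poles, all at $\pm i$, and let $F(t)/t\to\alpha$ at infinity. Then*
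$$|\alpha|\le2(T+1/T)^{3/2}e^{p/T+\Lambda}\|\varphi F\|.$$

**Proof.** The density $\rho$ of $\mu_T$ satisfies $\int\log\rho\,d\mu_T=-\log(\pi T/2)$. Jensen's inequality, applied to $|\varphi F|^2/\rho$, gives
$$\exp\int\log|\varphi F|\,d\mu_T\le T^{-1/2}(1+T^2)^{3/2}\|\varphi F\|.$$
If $\alpha\neq0$, combine this with (A.2) and with (A.3) for $k=1$. □

**Lemma A.2** *Let $H(w)=\sum_{|k|\le m}h_kw^k$ satisfy $H(1)=1$ and $\|H\|_\infty\le\kappa$. For $\delta\in\mathbb R$, put $F=\Im\{e^{i\delta t}H(w)\}$ and $d=\|\varphi F\|$. Then, with an absolute constant $C$,*

*(a) $\min(|\delta|,1/T)\le C(T+1/T)^{3/2}e^{13(m/T+\Lambda)}\kappa d$;*

*(b) $|\delta|\le2(T+1/T)^{3/2}e^{2m/T+\Lambda}(d+\kappa\delta^2)$.*

**Proof.** (b) The function $F_1=\Im\{(1+i\delta t)H(w)\}$ is rational in $t$, with poles of order at most $m$ at each of $\pm i$. Also $F_1(t)/t\to\delta$ and $\|F-F_1\|\le\kappa\delta^2\|t^2\|/2\le\kappa\delta^2$. Apply Lemma A.1.

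(a) Assume $\delta\ne0$ and write $U(t)=e^{i\delta t}H(w(t))$. For $|s_1|,|s_2|\le T/4$, consider
$$V(t)=\Im\{U(t+s_1)\overline{U(t+s_2)}\}.$$
This function is rational in $t$. It has at most $4m$ poles, located at $-s_1\pm i$ and $-s_2\pm i$, and $V(\infty)=\sin(\delta(s_1-s_2))$.

Now let $s_1,s_2$ be uniform on $[-T/4,T/4]$ and let $t$ have law $\mu_{T/2}$, all independently. By (A.2) and (A.3) on $[-T/2,T/2]$,
$$E\log|\sin(\delta(s_1-s_2))|\le E\log|V(t)|+12m/T.\tag{A.4}$$
Each $t_j=t+s_j$ has a density supported in $[-T,T]$ and bounded by $2/T$, hence by $2\pi$ times the density of $\mu_T$. Moreover,
$$|\varphi(t_1)\varphi(t_2)V(t)|\le\kappa\{|\varphi F|(t_1)+|\varphi F|(t_2)\}.$$
The inequalities of Jensen and Cauchy–Schwarz therefore give
$$E\log|V(t)|\le4\pi\Lambda+\log\{C\kappa T^{-1/2}(1+T^2)^{3/2}d\}.$$

It remains to check that the left side of (A.4) is at least $\log\min(|\delta|T,1)-C$. For $|\delta|T\le1$, use $|\sin x|\ge2|x|/\pi$ on $[-\pi/2,\pi/2]$. For $|\delta|T>1$, note that $s_1-s_2$ has density at most $2/T$ on $[-T/2,T/2]$, and that $-\log|\sin x|$ is nonnegative, periodic and locally integrable. □

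### A.2 Upper bounds and asymptotic normality

**Proof of Theorem 3.1.** The function $z^ke^{-z}/k!$ corresponds to the polynomial $((1-w)/2)^k$. Hence $G$ is a polynomial that vanishes at $1$ to an even order $2j\geq0$.

Call a polynomial $Q$ *aligned* if $G(w)Q(1/w)\equiv G(1/w)Q(w)$. The aligned polynomials form a vector space containing $G$. If $Q\neq0$ is aligned, then $Q(w)/Q(1/w)=G(w)/G(1/w)\to1$ as $w\to1$. So $Q$ vanishes at $1$ to an even order $2l$. Since $w/(1-w)^2$ is invariant under $w\mapsto1/w$, the polynomial $w^lQ(w)/(1-w)^{2l}$ is also aligned, and its degree is $\deg Q-l$.

Let $m_0$ be the least degree of a nonzero aligned polynomial. No aligned polynomial of that degree vanishes at $1$. Hence the aligned polynomials of degree at most $m_0$ are the multiples of a single $Q_0\in\mathcal Q_{m_0}$.

Let $\mathcal P$ be the space of polynomials of degree at most $m_0$ that vanish at $1$. Since $\psi_\varepsilon\ne0$ near zero, (3.1) shows that $A_{\psi_Y}(\tau,Q)=0$ exactly when $Q$ is aligned. The linear map $A_{\psi_Y}(\tau,\cdot)$ is thus injective on $\mathcal P$.

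*Consistency.* By (A.1), $J_n(\tau,m_0,Q_0)=m_0\log n+O_P(1)$. It follows that $P(\hat m\le m_0)\to1$ and
$$\|\hat Q\|_\infty=O_P(\sqrt{\log n}),\qquad\|A_{\psi_Y}(\hat\tau,\hat Q)\|=O_P(\sqrt{\log n/n}).$$
Because $(1-w)^2/w=-4/(1+t^2)$, we can write $G(w)=c'(1+t^2)^{-j}\tilde G(w)$. Here $c'\ne0$ and $\tilde G$ is a polynomial with $\tilde G(1)=1$.

Apply Lemma A.2(a) with $\varphi=\psi_\varepsilon(1+t^2)^{-j}$, $H=\tilde G(w)\hat Q(1/w)$ and a fixed small $T$. This gives $\hat\tau-\tau=O_P(n^{-1/2}\log n)$. Consequently $\|A_{\psi_Y}(\tau,\hat Q-Q_0)\|\to_P0$. Injectivity yields $\hat Q\to_PQ_0$, and so $P(\hat m=m_0)\to1$.

*Linearization.* Write $\vartheta=(u,Q)\in\mathbb R\times\mathcal Q_{m_0}$ and $\vartheta_0=(\tau,Q_0)$. The derivative of $A_{\psi_Y}$ at $\vartheta_0$ is
$$\dot A(s,P)=-se_0+A_{\psi_Y}(\tau,P),\qquad e_0(t)=t\,\psi_\varepsilon(t)G(w)Q_0(1/w),$$
for $(s,P)\in\mathbb R\times\mathcal P$. If $\dot A(s,P)=0$, then $st\,\tilde G(w)Q_0(1/w)=\Im\{\tilde G(w)P(1/w)\}$ near zero, and hence for all $t$. Letting $t\to\infty$ gives $s=0$, and then $P=0$. Thus $\dot A$ is injective.

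Near $\vartheta_0$, the map $A_{\hat\psi}-A_{\psi_Y}$ is Lipschitz with constant $C\Delta_n$. Therefore, whenever $\vartheta\to_P\vartheta_0$,
$$A_{\hat\psi}(\vartheta)=A_{\hat\psi}(\vartheta_0)+\dot A(\vartheta-\vartheta_0)+o_P(|\vartheta-\vartheta_0|).$$
Comparing $J_n$ at $\hat\vartheta=(\hat\tau,\hat Q)$ and at $\vartheta_0$ gives $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$.

Let $\vartheta^*$ minimize $\|A_{\hat\psi}(\vartheta_0)+\dot A(\vartheta-\vartheta_0)\|$. The ridge terms at $\hat\vartheta$ and $\vartheta^*$ differ by $o_P(1)$. Comparing $J_n$ at these two points and using Pythagoras' theorem gives $n\|\dot A(\hat\vartheta-\vartheta^*)\|^2=o_P(1)$.

Let $e_1\ne0$ be the residual of $e_0$ after projection on $A_{\psi_Y}(\tau,\mathcal P)$. Solving for the first coordinate of $\vartheta^*$ shows that $\hat\tau-\tau=n^{-1}\sum_j\xi(Y_j)+o_P(n^{-1/2})$, where
$$\xi(y)=\|e_1\|^{-2}\big\langle e_1,\ \Im\{(1-it)e^{it(y-\tau)}Q_0(1/w)\}\big\rangle.\tag{A.5}$$
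This function is bounded and continuously differentiable, with $E\xi(Y)=0$ and $E\xi'(Y)=\langle e_1,e_0\rangle/\|e_1\|^2=1$. Since $Y$ has a density and $\xi'=0$ almost everywhere on $\{\xi=0\}$, we have $v>0$. The central limit theorem completes the proof. □

**Proof of Theorem 3.2.** Let $G_m=\sum_{k\le m}c_kw^k$. For large $n$ we have $G_m(1)\ge1/(2M)$, so $Q^*=G_m/G_m(1)$ satisfies $\|Q^*\|_1\le2M^2$. Also
$$A_{\psi_Y}(\tau,Q^*)=\psi_\varepsilon\,\Im\{(G-G_m)(w)Q^*(1/w)\},$$
which gives $J_n(\tau,m,Q^*)\le m\log n+C(1+n\Delta_n^2)$.

Work on the event $n\Delta_n^2\le\sqrt{\log n}$, whose complement has probability at most $\pi/\sqrt{\log n}$. For $n\ge n_0$,
$$J_n(\hat\tau,\hat m,\hat Q)<s:=(m+1)\log n.$$
Hence $\hat m\le m$ and $\|\hat Q\|_\infty\le(m+1)\sqrt{\log n}$. By (A.1), $\|A_{\psi_Y}(\hat\tau,\hat Q)\|\le2sn^{-1/2}$.

Use Lemma A.2 with $\varphi=\psi_\varepsilon$, $H=Q^*(w)\hat Q(1/w)$ and $\delta=\tau-\hat\tau$. By (3.1) and the tail condition, we may take $\kappa\le Cs$, and $d\le Csn^{-1/2}$. Part (a) gives, for $n\ge n_0$,
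$$\min(|\delta|,1/T)\le C\,S(m,T)^{13}n^{-1/2}(\log n)^2\le n^{-1/4}.$$
Since $1/T\ge S(m,T)^{-2/3}>n^{-1/4}$, we conclude that $\delta^2\le n^{-1/2}$. Part (b) now gives the result. □

**Proof of Corollary 3.1.** Take $m=m_n$ in Theorem 3.2. For (i), fix $T$ such that $\psi_\varepsilon\ge1/2$ on $[-T,T]$; then $S=n^{o(1)}$. For (ii), fix a large $T$; then $S=n^{1/(aT)+o(1)}$. An analytic characteristic function has isolated real zeros of finite order, so its $\Lambda(T)$ is finite. For (iii), take $T=m_n$. □

**Proof of the upper bounds in Theorem 4.1.** On $\mathcal H$ we have $\Lambda(T)\le bI_\beta T^\beta+B\log(2+T)$. In case (i), choose the $T$ that defines $K(2m_n)$. Then
$$\log S(m_n,T)\le K(2m_n)+O(\log\log n).$$
Since $K(2m_n)\asymp(\log n)^{\beta/\{r(\beta+1)\}}=o(\log n)$, Theorem 3.2 applies uniformly and gives the bound.

In cases (ii) and (iii), let $(\tilde\tau,\tilde Q)$ minimize $\|A_{\hat\psi}(u,Q)\|$, to within $1/n$, over $u\in\mathbb R$ and power series with $Q(1)=1$ and $\|Q\|_{a,r}\le M^2$. The pair $(\tau,G/G(1))$ is admissible, so
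$$\|A_{\psi_Y}(\tilde\tau,\tilde Q)\|\le2M^2\Delta_n+1/n.$$
For $r\leq 1$ the norm $\|\cdot\|_{a,r}$ is submultiplicative. Thus $H=G(w)\tilde Q(1/w)/G(1)$ has $\|H\|_{a,r}\le M^4$.

Put $\delta=\tau-\tilde\tau$, $T=(\log n/(4b))^{1/\beta}$ and $\varphi=1_{[-T,T]}$. With probability tending to one uniformly, $\|\varphi\,\Im(e^{i\delta t}H)\|\le n^{-1/5}$. Let $m=\lfloor(cT)^{1/(1-r)}\rfloor$. Since $r/(1-r)\le\beta$, a small $c$ ensures both $am^r\le(\log n)/5$ and $13m/T\le am^r/2$.

Truncate $H$ to $|k|\le m$ and adjust its constant term so that its value at $1$ remains one. This changes $H$ by at most $2M^4e^{-am^r}$ on the unit circle. Lemma A.2(a), with $\Lambda=0$, gives
$$\min(|\delta|,1/T)\le CT^{3/2}e^{-am^r/2}=o(1/T).$$
Since $m^r\asymp(\log n)^{r/\{\beta(1-r)\}}$, both upper bounds follow. □

**Proof of the upper bound in Theorem 4.2.** Let $m=m_n$. Let $(\check\tau,\check Q)$ minimize $\|(1-it)\hat\psi-\psi_\varepsilon e^{iut}Q(w)\|$, to within $1/n$, over $|u-\hat\tau|\le n^{-1/4}$ and polynomials $Q$ of degree at most $m$.

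With probability tending to one uniformly, $(\tau,G_m)$ is admissible. In that case $\delta=\tau-\check\tau$ satisfies $\delta^2\le4n^{-1/2}$, and
$$\|\psi_\varepsilon\{(1+i\delta t)G_m(w)-\check Q(w)\}\|\le2\Delta_n+Cn^{-1/2}.$$
The function in braces has at most $m$ finite poles, all at $-i$, and its ratio to $t$ tends to $i\delta G_m(1)$. Apply Lemma A.1 with $p=m$ and the $T$ that defines $K(m)$. □

### A.3 Lower bounds

Let $h_0$ be the convolution of the density $h_*(x)=\{2\pi(1+x^2)\}^{-1}+e^{-|x|}/4$ with the stable law whose characteristic function is $e^{-b|t|^\beta}$. Then $h_0$ has characteristic function
$$\varphi_0(t)=\tfrac12\{e^{-|t|}+(1+t^2)^{-1}\}e^{-b|t|^\beta}.$$
Since $h_*\asymp(1+x^2)^{-1}$, we have $h_0(x)\ge c/(1+x^2)$ and $h_0(x-z)\le C(1+z^2)h_0(x)$. We use two facts.

**(N)** *Let $V=\sum v_kw^k$ satisfy $v_k=v_{-k}$ and $V(-1)=0$. If $\sum(1+|k|)^5|v_k|$ is small enough, then $\varphi_0(1+V(w))$ is the characteristic function of a law in $\mathcal H$.*

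Indeed, by (B.3), $V(w(t))$ is the Fourier transform of a symmetric signed measure $\sigma$ of total mass zero, with $\int(1+z^2)\,d|\sigma|$ small. Hence $|h_0*\sigma|\le h_0$. Also $\varphi_0(1+V)\ge\varphi_0/2\ge(2+|t|)^{-4}e^{-b|t|^\beta}$.

**(T)** *Consider two admissible models with boundaries $0$ and $\delta>0$. Suppose the first has error density $h_0$ and $g_0\ge e^{-z}/2$. Let $D$ be the difference of the two characteristic functions of $Y$. If $D$ is locally absolutely continuous and $\int(|D|^2+|D'|^2)\,dt=o(1/n)$, then $\mathcal R_n\ge\delta/2$ for large $n$. If both errors have density $h_0$, the same bound holds for $\mathcal R_n^0$.*

Indeed, the density of $Y$ in the first model is at least $c/(1+y^2)$. By Plancherel's theorem the $\chi^2$ divergence between the models is $o(1/n)$. The total variation distance between the two samples therefore tends to zero.

The exact constant comes from the following extremal polynomial. Put $x(t)=1/(1+t^2)=(2-w-1/w)/4$.

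**Lemma A.3** *As $m\to\infty$, there are real polynomials $R$ of degree at most $m$ with $R(0)=1$ and*
$$\sup_t|R(x(t))|e^{-b|t|^\beta}\le e^{-(1+o(1))K(2m)},\qquad\max_{[0,1]}|R|\le e^{CK(2m)}.$$

**Proof.** Let $T$ be the minimizer defining $K(2m)$. Choose even integers $N\sim2m/T=\beta bI_\beta T^\beta$, so that $K(2m)\sim(1+1/\beta)N$.

Mhaskar and Saff (1984) proved, after rescaling, that the minimum of $\sup_t|p(t)|e^{-b|t|^\beta}$ over monic polynomials of degree $N$ equals
$$\Big\{\frac12\Big(\frac N{e\beta bI_\beta}\Big)^{1/\beta}\Big\}^Ne^{o(N)}=\Big(\frac T{2e^{1/\beta}}\Big)^Ne^{o(N)}.$$
Their constant $2^{2-\beta}\Gamma(\beta)/\Gamma(\beta/2)^2$ equals $\beta I_\beta$. We may take the minimizer $p$ real and even. Since $t^2=(1-x)/x$, the product $p(t)x^{N/2}$ is a polynomial in $x$ of degree at most $N/2$, equal to $1$ at $x=0$.

Let $k=m-N/2\sim m$, and let $\Pi(x)=P_k^{(N,0)}(1-2x)$ be the Jacobi polynomial. It satisfies $\Pi(0)=\binom{k+N}N$ and $\int_0^1x^N\Pi^2dx=1/(2k+N+1)$; see Szegő (1975, Chapter IV). Expanding in Legendre polynomials gives $|x^{N/2}\Pi(x)|\le m+1$ on $[0,1]$. Also $\Pi(0)\ge k^N/N!=(em/N)^Ne^{o(N)}$.

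Set $R(x)=p(t)x^{N/2}\Pi(x)/\Pi(0)$. Its weighted supremum is at most
$$\Big(\frac{NT}{2m\,e^{1+1/\beta}}\Big)^Ne^{o(N)}=e^{-(1+1/\beta)N+o(N)}.$$
In particular, $|R|\le e^{bT^\beta}$ on $[x(T),1]$ for large $m$. Chebyshev's bound for the growth of a polynomial outside an interval then gives $|R|\le\exp(bT^\beta+2m/T)$ on $[0,1]$. □

**Lemma A.4** *Fix $0<\eta<1/2$. There is a constant $C_1$ such that, if $m=m(n)\to\infty$ and $(1+\eta)am^r+C_1K(2m)\le\frac12\log n$, then for large $n$*
$$\mathcal R_n\ge\tfrac12n^{-1/2}e^{(1-2\eta)K(2m)},\qquad\mathcal R_n^0\ge\tfrac12n^{-1/2}e^{(1-2\eta)K(m)}.$$

**Proof.** Write $K=K(2m)$ and $\delta=n^{-1/2}e^{(1-2\eta)K}$, and note that $\log m=o(K)$. Take $R$ from Lemma A.3 with $b$ replaced by $(1-\eta)b$. For large $m$,
$$|R(x(t))|+\Big|\frac d{dt}R(x(t))\Big|\le Cm^2(1+|t|)^4e^{(1-\eta)(b|t|^\beta-K)}.\tag{A.6}$$
The derivative bound for $t\ge0$ is Markov's polynomial inequality on the image under $x$ of $[t,t+1/(1+t)]$. This image has length at least $c(1+t)^{-4}$, and $t^\beta$ varies by a bounded amount on the interval because $\beta\le2$.

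For $w=e^{i\theta}$ we have $\cos\theta=1-2x$ and $\sin\theta=-2tx$. Hence
$$t(R(x)-1)=-\tfrac12\sin\theta\,(R(x)-1)/x$$
is a sine polynomial of degree at most $m$. By Markov's inequality it is bounded by $m^2\max_{[0,1]}|R|$. There is therefore a polynomial $P$ of degree at most $m$ with
$$t+\Im P(w)=tR(x),\qquad P(-1)=0,\qquad\|P\|_1\le e^{CK}.$$

*The two models.* Let $\bar g_m$ be the majorant in Lemma B.1. Define
$$g_0=(1-\gamma)e^{-z}+\delta\|P\|_1\bar g_m,\qquad G_1=G_0+\delta P,\qquad V=-\tfrac\delta2\{P(w)+P(1/w)\},$$
where $\gamma$ makes $g_0$ integrate to one. For a large constant $C_0$, put
$$\zeta=n^{-1/2}\exp\{(1+\eta)am^r+C_0K\}.$$
Then $\gamma$, $\|G_0-1\|_{a,r}$, $\|G_1-1\|_{a,r}$ and $\delta(1+m)^5(1+\|P\|_1)$ are all at most $\zeta$. Taking $C_1=2C_0+1$ gives $e^{C_0K}\zeta\le e^{-K}\to0$.

By the majorant property $g_1\ge0$, and $g_1$ integrates to one because $P(-1)=0$. Since $M>1$, both densities lie in $\mathcal G(a,r,M)$ for large $n$. By (N), the models $(0,g_0,\varphi_0)$ and $(\delta,g_1,\varphi_0(1+V))$ are admissible.

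*Their distance.* We have $D=\varphi_0W/(1-it)$, where
$$W=e^{i\delta t}G_1(1+V)-G_0=(i\delta t+\delta P+V)+W_1=i\delta tR(x)+W_1.$$
The remainder $W_1$ is the sum of $e^{i\delta t}-1-i\delta t$ and of the products of two or three distinct factors among $e^{i\delta t}-1$, $G_1-1$ and $V$. Hence $W_1(0)=0$ and, if $C_0$ was chosen large enough,
$$|W_1|+|W_1'|\le C\delta e^{CK}\zeta(1+t^2)\le n^{-1/2}e^{-K}(1+t^2).$$
Also $|\varphi_0(t)|+|t\varphi_0'(t)|\le C(1+t^2)e^{-b|t|^\beta}$. Together with (A.6), these bounds give
$$\Big(\int|D|^2+|D'|^2\Big)^{1/2}\le C\delta m^2e^{-(1-\eta)K}+Cn^{-1/2}e^{-K}=o(n^{-1/2}).$$
The first assertion follows from (T).

*Known error.* Repeat the argument with $K=K(m)$, with $V=0$, and with $R$ of degree at most $m'=\lfloor m/2\rfloor$. Take
$$P(w)=\frac{w+1}{w-1}\{w^{m'}R(x)-1\}.$$
This is a polynomial of degree at most $m$, with $P(-1)=0$ and $\|P\|_1\le e^{CK}$. Since $(w+1)/(w-1)=it$, the main term of $W$ is now $i\delta t+\delta P=i\delta t\,w^{m'}R(x)$. The preceding estimates hold with at most one more factor $m$. □

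**Proof of the lower bounds in Theorems 4.1 and 4.2.** If $r>\beta/(\beta+1)$, apply Lemma A.4 with
$$m=\Big\lfloor\Big\{\frac{(1/2-\eta)\log n}{(1+\eta)a}\Big\}^{1/r}\Big\rfloor.$$
This is allowed because $K(2m)=o(\log n)$. Letting $\eta\to0$ completes Theorems 4.1(i) and 4.2.

If $r=\beta/(\beta+1)$, then $K(2m)$ is proportional to $m^r$. Taking $\eta=1/4$ and $m^r\sim c\log n$ with $c$ small completes (ii).

For (iii), take $g_0$ and $a_1$ from Lemma B.2, and let $T=(\log n/b)^{1/\beta}$. We follow Ingham's construction of a cut-off function. Let $U_j$, $j\ge1$, be independent, centered and uniform, with half-widths $e\{3a_1/(N+j)\}^{1/r}$. Choose $N=\lceil CT^{r/(1-r)}\rceil$ so that the half-widths sum to at most $1/T$.

The density of $\sum U_j$ is smooth, symmetric and unimodal, so its value at zero is at least $T/2$. Divide it by this value and regard the result as a function $\chi=\sum\chi_kw^k$ of $w=e^{i\theta}$, $|\theta|\le\pi$. Then $\chi(1)=1$, and $\chi(w(t))=0$ for $|t|\le T$. At frequency $k$, at least $3a_1|k|^r-N-1$ of the uniform characteristic functions have modulus at most $1/e$. Hence $\|\chi\|_{2a_1,r}\le Ce^N$.

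Writing $1-\chi=\sum\chi_k(1-w^k)$ shows that
$$\sum_ku_kw^k:=\frac{w+1}{w-1}(1-\chi)=it(1-\chi)$$
has $\|\cdot\|_{a_1,r}$ norm at most $Ce^N$. It is purely imaginary on the circle, so $u_{-k}=-u_k$. Therefore $P=-2\sum_{k\ge1}u_k\{w^k-(-1)^k\}$ satisfies
$$t+\Im P=t\chi,\qquad P(-1)=0,\qquad\|P\|_{a_1,r}\le Ce^N.$$

Put $\delta=ce^{-N}$ with $c$ small, and define
$$G_1=G_0e^{\delta P},\qquad1+V=\exp[-\delta\{P(w)+P(1/w)\}/2].$$
By submultiplicativity, $\|e^{\delta P}-1\|_{a_1,r}$ and $\|V\|_{a_1,r}$ are small. Lemma B.2 then gives $|g_1-g_0|\le g_0$ and $g_1\in\mathcal G(a,r,M)$, and (N) applies to $V$.

For the models $(0,g_0,\varphi_0)$ and $(\delta,g_1,\varphi_0(1+V))$,
$$D=\varphi_0G_0(w)(e^{i\delta t\chi}-1)/(1-it).$$
This vanishes on $[-T,T]$. Elsewhere $|D|+|D'|\le C(1+t^2)e^{-b|t|^\beta}$, because $\delta(t+\Im P)$ has a uniformly bounded derivative. Thus $\int(|D|^2+|D'|^2)=O(n^{-3/2})$, and (T) gives
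$$\mathcal R_n\ge\delta/2\ge\exp\{-C(\log n)^{r/(\beta(1-r))}\}.\qquad\square$$

## Appendix B: Some properties of Laguerre functions

The generating function of the Laguerre polynomials (Szegő, 1975, Chapter V) gives
$$\sum_k\ell_k(z)y^k=(1-y)^{-1}\exp\{-z(1+y)/(1-y)\},\qquad|y|<1.$$
Let $0<\rho<1$ and $\lambda=(1-\rho)/(1+\rho)$. Taking $y=-\rho$, and then using Cauchy's estimate on $|y|=\rho$, we obtain
$$e^{-\lambda z}=(1+\rho)\sum_k(-\rho)^k\ell_k(z),\tag{B.1}$$
$$|\ell_k(z)|\le\rho^{-k}(1-\rho)^{-1}e^{-\lambda z}.\tag{B.2}$$

Since $w-1=-2/(1-it)$, the function $w(t)^k$, $k\geq0$, is the Fourier transform of the signed measure $\nu_k$ that has a unit atom at zero and density $-2\sum_{j<k}\ell_j$. The reflection of $\nu_k$ has transform $w^{-k}$. Taking $\rho=k/(k+1)$ in (B.2) gives
$$\int(1+z^2)\,d|\nu_k|\le C(1+k)^5.\tag{B.3}$$

**Lemma B.1** *Fix $a,r,\eta>0$. For every $m\ge1$ there is an integrable function $\bar g_m$ such that $|\ell_k|\le\bar g_m$ for all $k\le m$ and $\|\bar g_m\|_{a,r}\le Cm\exp\{(1+\eta)am^r\}$.*

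**Proof.** If $r>1$, take $\bar g_m(z)=L_m(-2z)e^{-z}=\sum_j\binom mj(2z)^je^{-z}/j!$. It dominates each $|\ell_k|$ term by term. It corresponds to $(2-w)^m$, so its norm is at most $3^me^{am^r}$.

If $r\le1$, put $a'=(1+\eta)a$ and $\rho=\exp(-a'rm^{r-1})$. Let $\bar g_m$ be the right side of (B.2) with $k=m$. By (B.1) and the concavity of $k^r$, its $k$-th coefficient has modulus at most
$$Cm\rho^{k-m}\le Cm\exp(a'm^r-a'k^r).$$
Multiply by $e^{ak^r}$ and sum over $k$. □

**Lemma B.2** *Let $a>0$, $0<r<1$ and $M>1$. There are a constant $a_1\ge a$ and a density $g_0\ge e^{-z}/2$ such that $\|G_0\|_{a,r}<M$, $g_0(0)>1/M$, and $g_0*|\nu_k|\le Ce^{a_1k^r}g_0$ for all $k\geq0$.*

**Proof.** Let $\lambda_k=(k+1)^{r-1}/4$. By (B.1) and $\rho\le e^{-2\lambda}$,
$$\|e^{-\lambda_kz}\|_{a,r}\le2\sum_j\exp(aj^r-2\lambda_kj)\le e^{C(k+1)^r}.$$
For large $a_0$, the density $g^*$ proportional to $\sum_k\exp\{-a_0(k+1)^r-\lambda_kz\}$ therefore has finite norm. Take $g_0=(1-\gamma)e^{-z}+\gamma g^*$ with $\gamma>0$ small. Only the convolution bound needs proof.

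A mixture of exponentials is log-convex, so $g_0(z-y)g_0(y)\le g_0(0)g_0(z)$ for $0\le y\le z$. Hence
$$g_0*|\ell_k|\le g_0\cdot g_0(0)\int|\ell_k|/g_0.$$
By (B.2) with $\lambda=2\lambda_k$,
$$|\ell_k(y)|/g_0(y)\le C\lambda_k^{-1}\exp\{6\lambda_kk+a_0(k+1)^r-\lambda_ky\}.$$
The integral is thus at most $Ce^{Ck^r}$. Summing over the terms of $\nu_k$ proves the bound. □

Finally, we verify the claim in Section 4.1 about truncated normal densities. The operator $\mathcal Lf=-(zf')'+zf$ satisfies $\mathcal L\ell_k=(2k+1)\ell_k$. It is symmetric on smooth, rapidly decreasing functions on $[0,\infty)$, since the boundary terms carry a factor $z$.

On $\mathbb R$, the operator $\mathcal L$ is a cubic polynomial in the Hermite raising and lowering operators whose ground state is the given normal density. The $L^2$ norm of $\mathcal L^pg$ is therefore at most $C^p\sqrt{(3p)!}$ for $p\geq1$. It follows that $|c_k|\le(Cp^{3/2}/k)^p$ for $k,p\ge1$. Choosing $p=\lfloor ck^{2/3}\rfloor$ with $c$ small gives $|c_k|\le C\exp(-ck^{2/3})$.
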